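# Solving parity games at their Rabin index without computing it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rabin index of a parity game is the least maximal color among the coloring functions that preserve the parity of every simple cycle. Huth, Kuo and Piterman proposed it as a measure of how hard a game is. They showed that it is NP-hard to compute, and they bounded solving time only in terms of an over-approximation that can be arbitrarily larger. We show that the index need not be computed. A game with $n$ nodes, $m$ edges and Rabin index $k$ is solved by at most $nk+1$ calls to an arbitrary solver, each with colors at most $k$. For $k=o(\log n)$ this takes time $mn^{2+o(1)}$, however many colors the input has. We prove an analogous result for mean-payoff games and their smallest equivalent weights. Together with the recent polynomial algorithm for mean-payoff games, this reduces two-player games to one-player games in polynomial time. The reduction applies to every prefix-independent winning condition that is positional for both players and ignores the order of letters in a period.

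## 1 Introduction

The number of colors governs the running time of most parity game solvers. Yet it is a property of how a game is written down. Huth, Kuo and Piterman [11] introduced the *Rabin index* to count the colors that a game needs. They identify two coloring functions that yield the same winning regions and strategies under every ownership structure, and they minimize the maximal color over such a class.

To exploit a small Rabin index, one would like to recolor first and solve afterwards. But they showed that deciding whether the index is at least $2$ is already NP-hard. Their bound on solving time therefore concerns the *abstract* Rabin index, which is computable in polynomial time. One of their examples has Rabin index at most $2$ and unbounded abstract Rabin index. So it remained open whether the Rabin index itself says anything about the cost of solving a game.

We show that it does, for every solver. The idea is to interleave recoloring with solving. We begin with a coloring function that is too simple, solve the resulting game, and test the strategies against the true colors. A failed test yields a simple cycle, which proves that certain nodes have larger colors in *every* equivalent coloring function. We raise those colors and repeat. The game is solved before any color exceeds the Rabin index, although the last coloring function need not be equivalent to the input.

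Our results, for graphs with $n$ nodes and $m$ edges, are as follows.

- A parity game of Rabin index $k$ is solved by at most $nk+1$ calls to any solver, on games with colors at most $k$. The algorithm is not given $k$.
- The overhead is paid once per colored graph. Any $N$ ownership structures or subgames cost at most $N+nk$ calls in total.
- Games of Rabin index $o(\log n)$ are solved in time $mn^{2+o(1)}$, and games of Rabin index at most $1$ in time $O(mn\log n)$.
- The threshold problem of a mean-payoff game is solved in pseudo-polynomial time with respect to the *smallest* weights that give each simple cycle the same winner.
- Suppose the winners of simple cycles are those of some unknown weight function. Then the game is solved in polynomial time with an oracle for its one-player subgames.
- Consider prefix-independent winning conditions that are positional for both players. Such weights exist on all graphs exactly when the winner of a periodic word depends only on the multiset of letters in its period.

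Parity and mean-payoff games were recently shown to be in P, by a search procedure due to OpenAI (see [6, 7]). The best explicit bound we know for parity games with $d$ colors is $O(m+n^{40}(d+1))$ [6]. Our first four results are independent of that development. Their point is that a small index permits a far smaller exponent and the use of existing solvers. The fifth result uses the new algorithm as a subroutine.

**Outline of paper.** Section 2 fixes notation. Section 3 shows what one simple cycle reveals about all equivalent coloring functions. Section 4 presents the algorithm, and Section 5 bounds its running time. Section 6 treats weights, and Section 7 general winning conditions. Section 8 discusses related work, and Section 9 concludes.

## 2 Background

A *game graph* $(V,E)$ is a finite directed graph in which every node has an outgoing edge. We write $n=|V|\ge 2$ and $m=|E|$. Parallel edges are allowed in Sections 6 and 7. An *ownership structure* is a partition $V=V_0\cup V_1$. Player $s\in\{0,1\}$ chooses the next edge at the nodes of $V_s$. A cycle is *simple* if it repeats no node.

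A parity game has a coloring function $c\colon V\to\mathbb N$. Player $s$ wins a play if the least color seen infinitely often has parity $s$. For a cycle $C$, we write $c(C)$ for the least color on $C$.

We write $c\equiv c'$ if $c(C)$ and $c'(C)$ have the same parity for every simple cycle $C$. By [11, Proposition 1], this is the equivalence described in the introduction. The *Rabin index* is
$$\mathsf{RI}(c)=\min\{\max_{v}c'(v)\mid c'\equiv c\}.$$

A mean-payoff game has a weight function $w\colon E\to\mathbb Z$. Player $0$ wins a play if the lower limit of its average weights is nonnegative. Here $w(C)$ denotes the sum of the weights on $C$.

The next definition covers both kinds of game.

**Definition 1.**

1. A *table* $t$ assigns a winner $t(C)\in\{0,1\}$ to each simple cycle $C$. The table of $c$ is $t(C)=c(C)\bmod 2$. The table of $w$ has $t(C)=0$ iff $w(C)\ge0$.
2. A *candidate* consists of a partition $V=W_0\cup W_1$ and, for each $s$, a choice $\sigma_s$ of one outgoing edge at each node of $V_s\cap W_s$. Let $G_s$ consist of these edges and all edges out of $V_{1-s}\cap W_s$. We require that all edges of $G_s$ end in $W_s$.
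3. A candidate is a *solution* for $t$ if, for both $s$, every simple cycle $C$ of $G_s$ has $t(C)=s$.
4. A *checker* for $t$ takes a subgraph and a player $s$. It returns a simple cycle $C$ of that subgraph with $t(C)=s$, or reports that there is none.

For parity and mean-payoff games, the solutions are exactly the winning regions together with positional winning strategies. Indeed, if $G_s$ has a simple cycle won by player $1-s$, she can follow it forever. Conversely, suppose that all simple cycles of $G_s$ are won by $s$, and consider a play in $G_s$.

- In a parity game, a node of least color among those visited infinitely often lies on a simple cycle of such nodes. So its color has parity $s$.
- In a mean-payoff game, every prefix splits into simple cycles and fewer than $n$ further edges. These cycles have mean at least $0$ if $s=0$, and at most $-1/n$ if $s=1$.

Both kinds of game are positionally determined, so solutions exist. A *solver* is any algorithm that returns one.

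Two checker calls test a candidate $S$. We write `check(S)` for this test. It returns a simple cycle $C$ of some $G_s$ with $t(C)=1-s$, or `nil` if $S$ is a solution. For a coloring function, a checker runs in time $O(m\log n)$ [13]. For a weight function, it takes $O(mn)$ arithmetic operations: apply the Bellman–Ford algorithm to $w$ or to $-(n+1)w-1$.

## 3 Refuting coloring functions

Fix a colored graph $(V,E,c)$. We approach the equivalence class of $c$ from below. Inequalities between coloring functions are pointwise.

**Definition 2.** Let $h\colon V\to\mathbb N$.

1. The function $h$ is *safe* if $h\le c'$ for every $c'\equiv c$.
2. A simple cycle $C$ *refutes* $h$ if $h(C)$ and $c(C)$ have different parities.
3. *Raising $h$ along $C$* adds $1$ to $h(v)$ at every node $v$ of $C$ with $h(v)=h(C)$.

The constant function $0$ is safe. No safe function takes a value above $\mathsf{RI}(c)$.

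**Lemma 1.** *Let $h$ be safe and let $C$ refute $h$. Then raising $h$ along $C$ gives a safe function.*

**Proof:** Let $c'\equiv c$ and $j=h(C)$. From $h\le c'$ we get $j\le c'(C)$. Since $C$ is simple, $c'(C)$ has the parity of $c(C)$, which is not that of $j$. Hence $c'(C)\ge j+1$, and so $c'(v)\ge j+1$ for every node $v$ of $C$. Raising changes only nodes of $C$, and it gives them color $j+1$. □

**Proposition 1.** *Let $k=\mathsf{RI}(c)$. Start with $h=0$ and repeatedly raise $h$ along any cycle that refutes it. Then no color ever exceeds $k$, and at most $nk$ raises occur.*

**Proof:** By Lemma 1, $h$ stays safe. So its colors are at most $k$ and their sum is at most $nk$. Each raise increases that sum. □

If this process runs until no refuting cycle is left, then $h\equiv c$ and $h$ is safe. Thus the class of $c$ has a pointwise least member, which witnesses the Rabin index. We cannot run the process that far in polynomial time unless P = NP. The next section runs it only as far as a given game requires.

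## 4 Solving games at their Rabin index

Figure 1 shows our algorithm. It is parametric in a parity game solver `solver`. The function $h$ is global and initially $0$. The test `check` always refers to the table of the input $c$.

```
solve(V,V0,V1,E) {
  while (true) {
    S = solver(V,V0,V1,E,h);
    C = check(S);
    if (C == nil) { return S; }
    raise h along C;
  }
}
```
*Figure 1: Algorithm* `solve`*.*

The algorithm avoids the hard search for refuting cycles as follows. In the graph $G_s$ of a solution for $h$, all cycles have the same parity under $h$. So a refuting cycle in $G_s$ is just a simple cycle of the other parity under $c$, which a checker can find.

As an example, take the game of [11, Figure 1]. Its nodes $v_0,\dots,v_4$ have colors $3,3,2,1,2$, and player $0$ owns $v_1$ and $v_4$. Its edges are $v_0\leftrightarrow v_1$, $v_1\leftrightarrow v_2$, $v_3\leftrightarrow v_4$, $v_0\to v_4$ and $v_3\to v_2$.

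Under $h=0$, player $0$ wins everywhere. Suppose that `check` returns the odd cycle $v_3v_4$. Both of its nodes then get color $1$. The second call returns $W_0=\{v_1,v_2\}$ and $W_1=\{v_0,v_3,v_4\}$, with moves $v_1\to v_2$, $v_0\to v_4$ and $v_3\to v_4$. This candidate passes the test. The final $h$ is not equivalent to $c$, since $v_0v_1$ still refutes it.

**Theorem 1.** *Let $(V,E,c)$ have Rabin index $k$. Run* `solve` *on $N$ games in succession, keeping $h$ between runs. Each game may have any ownership structure and any game graph contained in $(V,E)$. Then:*

1. *Each run returns a candidate that is a solution both for $c$ and for the current $h$.*
2. *Every game passed to* `solver` *has colors at most $k$.*
3. *There are at most $N+nk$ calls to* `solver` *in total.*

**Proof:** Suppose that `check(S)` returns a cycle $C$ of $G_s$. Then $c(C)$ has parity $1-s$. As $S$ is a solution for $h$, the color $h(C)$ has parity $s$. Moreover, $C$ is a simple cycle of $(V,E)$. So $C$ refutes $h$.

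Proposition 1 therefore applies to the sequence of all raises in all runs. This proves item 2, and it shows that at most $nk$ calls are followed by a raise. Every other call ends a run, which proves termination and item 3. A returned candidate was produced by `solver` for $h$ and passed the test for $c$, which proves item 1. □

Thus $h$ can serve as an ownership-independent preprocessing of the colored graph. Over all ownership structures ever presented, it needs at most $nk$ corrections.

The algorithm reads $c$ only through `check`. So Theorem 1 also holds for any game with a checker whose table happens to be that of a coloring function with colors at most $k$. This includes mean-payoff games, for which it is coNP-complete to decide whether the signs of the cycles come from a coloring [15].

## 5 Complexity

Let `solver` take time at most $T(n,m,k)$ on games with colors at most $k$. By Theorem 1, a game of Rabin index $k$ is solved in time
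$$(nk+1)\cdot\bigl(T(n,m,k)+O(m\log n)\bigr).$$

The algorithm of Jurdziński and Lazić [12] computes one player's winning region and strategy in time $mn^{1+o(1)}$ when there are $o(\log n)$ colors. Running it for both players gives a solver with that bound.

**Corollary 1.** *Parity games of Rabin index $o(\log n)$ can be solved in time $mn^{2+o(1)}$, regardless of their number of colors and their abstract Rabin index.*

One level of Zielonka's recursion [18] already spends up to $n$ calls to eliminate a color. We now show that the corrections of $h$ can share this factor $n$.

Recall that the *attractor* of player $s$ to a set $X$ consists of the nodes from which she can force a visit to $X$. It is computed in linear time, together with a positional strategy that forces this visit. Its complement is a subgame that player $s$ cannot leave.

**Theorem 2.** *A parity game of Rabin index $k$ can be solved with at most $n(k+1)+1$ calls to a solver on games with colors in $\{1,\dots,k\}$, and $O((k+1)mn\log n)$ further time. In particular, games of Rabin index at most $1$ are solved in time $O(mn\log n)$.*

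**Proof:** Start with $U=V$ and $h=0$. While $U$ is nonempty, do the following in the subgame on $U$. Let $A$ be the attractor of player $0$ to $X=\{v\in U\mid h(v)=0\}$. Run `solve` on $U\setminus A$ if that set is nonempty. This run changes $h$ only on $U\setminus A$, where all colors are positive. So it does not change $X$.

**1.** Suppose that player $1$ wins a nonempty region of $U\setminus A$ under $c$. Player $0$ cannot leave $U\setminus A$, so the same strategy wins that region in $U$. Remove the attractor of player $1$ to this region from $U$, and record her strategy on the removed nodes.

**2.** Otherwise, define a strategy of player $0$ on $U$. It follows the returned solution on $U\setminus A$, follows the attractor strategy on $A\setminus X$, and takes any edge inside $U$ on $X$. A cycle consistent with it either lies in $U\setminus A$ or meets $X$. In the first case its $h$-color is even by Theorem 1(1), and in the second case it is $0$. So we have a solution for $h$ on $U$.

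Apply `check` to this solution. If it returns a cycle, that cycle refutes $h$, and we raise $h$ along it. If it returns `nil`, we stop.

At the end, player $1$ cannot leave $U$, so player $0$ wins on $U$. From a removed node, a play consistent with the recorded strategy stays among the nodes removed at the same time or earlier. It therefore ends up in one of the regions of case 1, where player $1$ wins. So we have solved the game.

All raises are along refuting cycles. By Proposition 1, there are at most $nk$ of them and colors stay at most $k$. Between two successive calls to `solver`, either a raise occurs or a node is removed. The same holds between two successive iterations of the loop. This gives both bounds.

For $k\le1$, every game passed to `solver` has only color $1$ and is solved in linear time. □

Refuting cycles also give an upper bound that matches the NP-hardness proved in [11].

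**Corollary 2.** *For every fixed $k\ge2$, deciding whether $\mathsf{RI}(c)\ge k$ is NP-complete.*

**Proof:** A certificate is a sequence of refuting cycles that leads from $h=0$ to a function with a node of color $k$. By Proposition 1, it proves $\mathsf{RI}(c)\ge k$. Conversely, let $\mathsf{RI}(c)\ge k$. Any $h$ with colors below $k$ is inequivalent to $c$ and so has a refuting cycle. Hence color $k$ is reached within $nk$ raises. □

## 6 The weight index

We now replace colors with weights. The analogue of the Rabin index is the size of the smallest weights that yield a given table. Loho, Maat and Skomra [15] study this quantity, with a separate sign for zero cycles, as a measure of hardness.

**Definition 3.** A table is *realizable* if it is the table of some weight function. Its *weight index* is then the least integer $B\ge1$ such that it is the table of some $w\colon E\to\{-B,\dots,B\}$.

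We use two known results.

**Cutting planes** [17]. There is a deterministic procedure that, given $m$ and a rational $0<r<1$, proposes rational points $y\in[-1,1]^m$. After each proposal it receives a nonzero vector $a\in\{0,\pm1\}^m$. After $O(m\log(2m/r))$ proposals, the set of $x\in[-1,1]^m$ that satisfy all the inequalities $a\cdot x\ge a\cdot y$ contains no ball of radius $r$. The procedure runs in time polynomial in $m$ and the bit length of $r$.

**Energy games** [1]. In a mean-payoff game with weights of absolute value at most $Q$, the winning region of player $0$ and a positional winning strategy are computable in time $O(mnQ)$.

Call a candidate a *weak solution* for weights $h$ if the simple cycles of $G_0$ have $h(C)\ge0$ and those of $G_1$ have $h(C)\le0$. Every solution is a weak solution. One is found in time $O(mnQ)$ as follows. First compute $W_0$ and $\sigma_0$. Then apply the same algorithm to the subgame on $W_1$, with weights $-h$ and the players exchanged.

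**Theorem 3.** *Let $t$ be a realizable table with weight index $B$, given only through a checker, and let $L=\log_2(2mB)$. For every ownership structure, a solution for $t$ can be computed without knowledge of $B$ in $O(mL^2)$ rounds. Each round makes two checker calls and computes one weak solution for integer weights of absolute value at most $8nB$. The remaining work is polynomial in $m$ and $L$.*

**Proof:** We run phases for $b=1,2,4,\dots$. In phase $b$, we start the cutting plane procedure on $[-1,1]^E$ with $r=1/(8nb)$.

Given a proposal $y$, let $h(e)$ be an integer nearest to $y(e)/(2r)$. Then
$$|h(e)|\le 4nb\qquad\text{and}\qquad|2r\,h(e)-y(e)|\le r.\tag{1}$$
Compute a weak solution for $h$ and apply `check` to it. If it passes, it is a solution for $t$ and we return it. Otherwise we obtain a simple cycle $C$ with incidence vector $\chi_C$. We answer with $a=\chi_C$ if $t(C)=0$, and with $a=-\chi_C$ if $t(C)=1$. The phase ends when the procedure has made all its proposals.

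We claim that every phase with $b\ge B$ returns a solution. Let $w$ realize $t$ with weights of absolute value at most $b$. Define
$$x^*(e)=\frac{1}{2b}\Bigl(w(e)+\frac1{2n}\Bigr),\qquad K=\{x\mid \|x-x^*\|_\infty\le r\}.$$
The set $K$ lies in $[-1,1]^E$ and contains a ball of radius $r$.

Let $C$ be a simple cycle with $|C|\le n$ edges. If $t(C)=0$, then $w(C)\ge0$ and so $x^*(C)\ge2r|C|$. If $t(C)=1$, then $w(C)\le-1\le-|C|/n$ and so $x^*(C)\le-2r|C|$. Hence every $x\in K$ satisfies
$$x(C)\ge r|C|\ \text{ if } t(C)=0,\qquad x(C)\le -r|C|\ \text{ if } t(C)=1.\tag{2}$$

Now consider a cycle $C$ returned by `check` for a proposal $y$, and let $x\in K$.

- If $t(C)=0$, then $C$ lies in $G_1$, so $h(C)\le0$. By (1) and (2), $y(C)\le r|C|\le x(C)$.
- If $t(C)=1$, then $C$ lies in $G_0$, so $h(C)\ge0$. By (1) and (2), $y(C)\ge-r|C|\ge x(C)$.

In both cases $a\cdot x\ge a\cdot y$. If the phase ended without a solution, all of $K$ would satisfy all the inequalities. This contradicts the guarantee of the procedure, and the claim follows.

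So only phases with $b<2B$ are run. There are $O(L)$ of them, each with $O(mL)$ rounds. □

A weak solution in phase $b$ costs $O(mn^2b)$. Summing over the phases gives the following bound.

**Corollary 3.** *Let the table of a mean-payoff game have weight index $B$. Its winning regions and strategies can be computed with $O(m^2n^2B\log(2mB))$ arithmetic operations, plus cutting plane work polynomial in $m$ and $\log B$. This count does not depend on the size of the given weights.*

For large $B$ we use a different solver. Values and optimal positional strategies of a mean-payoff game with binary weights are computable in deterministic polynomial time [6, Theorem 1]. They give a solution in which $W_0$ is the set of nodes of nonnegative value.

**Theorem 4.** *Given a game graph, an ownership structure, and a checker for a realizable table, a solution can be computed in deterministic polynomial time, counting each checker call as one step.*

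**Proof:** By [15, Theorem 2.5], the signs that real weights give to the simple cycles of a strongly connected graph are also given by integer weights of absolute value at most $(n+1)^{m/2}$. Apply this to each strongly connected component, and give all other edges weight $0$. Then $B\le(n+1)^{m/2}$, so $L=O(m\log m)$. Theorem 3 now needs polynomially many weak solutions, for weights of polynomial bit length. Each is computed in polynomial time. □

The checker is essential here. If the signs of the cycles are given only by a Boolean circuit, then no randomized polynomial algorithm solves such games unless RP = NP [15, Section 4.2]. Theorem 4 shows that this difficulty lies entirely in the one-player problem.

## 7 Other winning conditions

We now determine the winning conditions to which Theorem 4 applies on all graphs. Let edges carry letters from an alphabet $\Sigma$, and let $\Phi\subseteq\Sigma^\omega$ be the set of sequences won by player $0$. A nonempty finite word $u$ is *won by* the player who wins $u^\omega$.

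**Definition 4.** The condition $\Phi$ is

1. *prefix-independent* if adding or removing a finite prefix never changes the winner;
2. *positional* if every finite game splits into two winning regions, and each player has a positional strategy that wins from all nodes of her region;
3. *commutative* if any two words with the same multiset of letters are won by the same player.

If $\Phi$ is prefix-independent, the winner of a cycle does not depend on its starting node. So each labeled game graph has a table.

**Theorem 5.** *Let $\Phi$ be prefix-independent and positional. The tables of all finite labeled game graphs are realizable if and only if $\Phi$ is commutative.*

**Proof:** First, if $u$ and $u'$ are won by $s$, then so is $uu'$. To see this, take two cycles labeled $u$ and $u'$ that share one node, and give all nodes to player $1-s$. From the shared node, her positional strategies yield only $u^\omega$ and $(u')^\omega$. So she wins no play from there, and in particular she loses $(uu')^\omega$.

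**1.** Let $\Phi$ be commutative, and suppose that some table $t$ is not realizable. Consider the linear inequalities $w(C)\ge0$ for $t(C)=0$ and $w(C)\le-1$ for $t(C)=1$. They have no rational solution, since any such solution scales to an integer one.

By Farkas' lemma, there are nonnegative integers $\lambda_C$, positive for some $C$ with $t(C)=1$, such that
$$\sum_{t(C)=0}\lambda_C\chi_C=\sum_{t(C)=1}\lambda_C\chi_C .$$
Both sides are nonzero. On each side, concatenate the words of the cycles with these multiplicities. We get two words with the same multiset of letters. By the first paragraph, they are won by different players. This contradicts commutativity.

**2.** Suppose that $u$ and $u'$ have the same multiset of letters, that $u$ is won by $0$, and that $u'$ is won by $1$. Let $Z$ be the set of nodes of two disjoint simple cycles labeled $u$ and $u'$. For each letter $a$ of $u$, the edges labeled $a$ define a partial injection on $Z$. Extend it to a permutation. Let $\Gamma$ be the finite group that these permutations generate, acting on the right.

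Consider the game graph with node set $\Gamma$ and an edge from $g$ to $ga$, labeled $a$, for each $g$ and each such letter $a$. Let $p$ and $q$ be the orders of $u$ and $u'$ in $\Gamma$. Let $C_g$ be the cycle that reads $u^p$ from $g$, and let $D_g$ be the cycle that reads $(u')^q$ from $g$.

These cycles are simple. Indeed, suppose $gu^i\alpha=gu^j\beta$, where $0\le i,j<p$ and $\alpha,\beta$ are proper, possibly empty, prefixes of $u$. Cancel $g$ and apply both sides to the first node of the $u$-cycle in $Z$. That node is fixed by $u$, and distinct proper prefixes send it to distinct nodes. So $\alpha=\beta$, and then $i=j$. The argument for $D_g$ is the same.

Let $\ell_a$ be the number of occurrences of $a$ in $u$, and thus in $u'$. For each position in $u^p$, the node that $C_g$ visits there ranges over $\Gamma$ exactly once as $g$ does. So the cycles $C_g$ together use each edge labeled $a$ exactly $p\ell_a$ times. Likewise, the cycles $D_g$ use it $q\ell_a$ times. Hence every weight function $w$ satisfies
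$$q\sum_{g}w(C_g)=p\sum_g w(D_g).$$
A realization would make the left side nonnegative and the right side negative. So this table is not realizable. □

**Theorem 6.** *Let $\Phi$ be prefix-independent, positional and commutative. Then the winning regions and positional winning strategies of two-player $\Phi$-games can be computed in deterministic polynomial time, given an oracle that decides the winner of one-player $\Phi$-games. The algorithm is the same for all such $\Phi$.*

**Proof:** We build a checker from the oracle. Given a subgraph and a player $s$, repeatedly delete nodes without outgoing edges, and give all remaining nodes to $s$. Since $\Phi$ is positional and prefix-independent, she wins from some node iff the subgraph has a simple cycle won by her. If it has one, consider the edges in turn, and delete each edge whose removal keeps this true. Exactly one such simple cycle remains.

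The table is realizable by Theorem 5, so Theorem 4 yields a solution. Suppose that player $1-s$ could win some play in $G_s$. Then she would win the one-player game on $G_s$ with a positional strategy. Its play would end in a simple cycle won by her, but $G_s$ has no such cycle. So $\sigma_s$ wins from all of $W_s$. □

## 8 Related work

The Rabin index of games, its characterization by simple cycles, and its NP-hardness are due to Huth, Kuo and Piterman [11]. They build on the algorithm of Carton and Maceiras for automata [2]. Their algorithms lower colors while preserving equivalence. Ours raises colors while preserving safety, and it may stop before it reaches equivalence.

Neither of our update rules is new as a learning rule. A parity condition on simple cycles is a decision list over nodes. Raising along a cycle is essentially the algorithm of Helmbold, Sloan and Warmuth for nested differences [10]. Maass and Turán [16] used cutting planes to learn halfspaces from counterexamples. Cohen-Addad et al. [5] use a related method to reduce optimization with hidden weights to certification. The loop of solving, checking and refining follows the pattern of counterexample-guided abstraction refinement [4]. Our contribution is to apply these ideas to tables of simple cycles. A solution of the wrong game either solves the right game or makes a counterexample easy to find.

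Loho, Maat and Skomra [15] introduced cycle patterns, which are tables with a third value for zero cycles. The use of Farkas' lemma in Theorem 5 follows their criterion for realizability. Frank and Tardos [8] compute equivalent weights of polynomial bit length, with no guarantee relative to the smallest ones. Chatterjee, Henzinger, Krinninger and Nanongkai [3] obtain fast algorithms by rounding when the *given* weights have a large penalty or are clustered. The weight index depends only on the table.

Gimbert and Zielonka [9] proved that positionality transfers from the one-player games of both players to two-player games. Theorem 6 transfers polynomial-time solvability, for prefix-independent commutative conditions. Kozachinskiy's energy conditions over ordered groups [14] are positional but need not be commutative.

## 9 Conclusions

We have shown that the Rabin index bounds the cost of solving a parity game, although it is NP-hard to compute. Every solver can be made to run with colors no larger than the Rabin index $k$, at a total cost of $nk$ extra calls per colored graph. The same approach works for the smallest equivalent weights. It also gives a polynomial reduction from two players to one for prefix-independent, positional and commutative conditions.

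Two limits remain. For a single game of bounded Rabin index at least $2$, Corollary 1 is a factor $n$ slower than the bound for boundedly many colors. We do not know whether that factor can be removed. Also, Theorem 6 does not cover conditions that depend on the order of letters in a period. By Theorem 5, each of those has a graph whose table no weight function realizes, so our method would need a richer class of games to learn from.
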